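# Scaling limits of an empirical regression method for backward stochastic differential equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We identify what the regression algorithm of Lemor, Gobet and Warin (2006) computes when it has too few cells or too few paths. We consider a Lipschitz driver, one set of $M$ Euler paths of a smooth uniformly elliptic diffusion, the hypercube basis on a fixed cube and a fixed truncation level. The time step $h$ and the cell edge $\delta$ satisfy $\delta=O(\sqrt h)$, and $M$ and $1/\delta$ are polynomially bounded in $1/h$. If $\delta/\sqrt h\to\rho$ and $Mh\delta^d\to\lambda\in\,]0,\infty]$, the computed value functions converge to the solution of an explicit double obstacle problem. A positive $\rho$ adds a diffusion which preserves the marginal laws. A finite $\lambda$ replaces the driver by a Gaussian average depending on the solution and on the forward density. If $\lambda=0$ and the driver is coercive in $z$, the computed values concentrate on $0$ and the truncation level. In this setting the algorithm is consistent for all data if and only if $\rho=0$ and $\lambda=\infty$. This accounts for the thresholds observed in the original experiments.

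*Keywords:* backward stochastic differential equations; empirical regressions; homogenization; viscosity solutions

## 1. Introduction

Let $X$ be a diffusion in $\mathbb R^d$ driven by a Brownian motion $W$ in $\mathbb R^q$. A standard way to solve the backward stochastic differential equation (BSDE)

$$-\mathrm dY_t=f(t,X_t,Y_t,Z_t)\,\mathrm dt-Z_t\,\mathrm dW_t,\qquad Y_T=\phi(X_T),\tag{1}$$

is backward induction over $N$ dates, with conditional expectations replaced by regressions on $K$ functions and $M$ simulated paths. The existing analyses give conditions under which this procedure solves (1). We ask which equation it solves when there are too few functions or paths.

### 1.1. Earlier results

Lemor *et al.* (2006) use the same paths at every date. With hypercubes of edge $\delta\approx h^{(1+\beta)/2}$, where $h=T/N$, they obtain a squared error $h^\beta$ when $M\approx K^2N^{2+\beta}\log N$. Their experiments converge with far fewer paths, and they leave the explanation open.

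Better bounds are known for other algorithms. Gobet and Lemor (2006) resimulate one transition per date. Gobet and Turkedjiev (2016) use a multistep scheme with independent samples, and Bender and Meyer (2023) interpolate between the one-step and multistep schemes. Theorem 4.1 of the last paper has a statistical term $N^2K\log M/M$ for the one-step scheme with resimulation, and $NK\log M/M$ for the multistep scheme.

These are all upper bounds. Glasserman and Yu (2004) found critical relations between $K$ and $M$ for polynomial regressions in optimal stopping, with the dates fixed. We know of no necessary condition for the BSDE algorithm, and of no description of its limit when it is inconsistent.

### 1.2. Where two critical scales come in

The following heuristics motivate the results. Let $p$ be the density of $X$. A cell contains about $n=M\delta^dp$ paths, and the estimator of $Z$ has variance about $Y^2/(nh)$. This blow-up was pointed out by Alanko and Avellaneda (2013), who proposed a control variate. If $Mh\delta^d$ stays of order one, the noise does not vanish. It passes through the nonlinearity $f$ and only then averages out over cells and dates.

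Moreover, each regression forgets the position of a path within its cell. This adds a variance of order $\delta^2$ per step, as interpolation does in semi-Lagrangian schemes (see Debrabant and Jakobsen 2013). The relevant parameters are therefore

$$\rho_N=\delta/\sqrt h,\qquad \lambda_N=Mh\delta^d .$$

### 1.3. Our contributions

We work with a smooth elliptic diffusion, hypercubes on a fixed cube, a fixed truncation level, bounded $\rho_N$ and polynomially bounded parameters.

Theorem 1 gives the limit equation whenever $\rho_N$ converges and $\lambda_N$ has a positive limit. Theorem 2 treats $\lambda_N\to0$ for drivers which are coercive in $z$. Together they give a necessary and sufficient condition for consistency (Corollary 1). On the side of $M$ it is simply $M/(NK)\to\infty$, with no logarithm and no resimulation.

The truncation of the regression functions survives in the limit as a pair of obstacles. For a class of convex drivers which includes pricing with differential interest rates, the limit at $\rho=0$ and any finite $\lambda>0$ is strictly too high. If the correct value is positive, this limit tends to infinity with the truncation level (Corollary 2).

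Our setting is narrower than that of the papers above, and we obtain neither rates nor results on $Z$.

The proof uses the monotone scheme method of Barles and Souganidis (1991), which Fahim *et al.* (2011) applied to Monte Carlo schemes. Here the local consistency error does not tend to zero, so we perturb the test functions in the spirit of Evans (1989). The perturbation is built from the empirical transition matrices. Its main part is a martingale sum even though the paths are reused. An averaging effect for random stochastic matrices also appears in Bréhier and Faou (2013), for a linear equation.

### 1.4. Organization of this paper

Section 2 describes the algorithm and states the results. Section 3 compares them with the published experiments. The proofs are in Section 4.

## 2. The algorithm

### 2.1. Model

Let $\mathrm dX_t=b(X_t)\,\mathrm dt+\sigma(X_t)\,\mathrm dW_t$ with $X_0=x_0$, and put $a=\sigma\sigma^*$.

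**Assumption 1.** *The functions $b$ and $\sigma$ are bounded, with bounded derivatives of all orders, and $a\geqslant\nu\,\mathrm{Id}$ for some $\nu>0$.*

**Assumption 2.** *The driver is $\frac12$-Hölder in $t$ and Lipschitz in $(x,y,z)$, with constant $C_f$. The function $\phi$ is continuous and $|\phi|\leqslant B$.*

The constant $B>0$ is the truncation level. We set $t_k=kh$ and write $X_k$ for the Euler scheme,
$$X_{k+1}=X_k+hb(X_k)+\sigma(X_k)\Delta W_k .$$

The density $p(t,\cdot)$ of $X_t$ is smooth and satisfies two-sided Gaussian bounds (Aronson 1968). Let $p_k$ be the density of $X_k$ for $k\geqslant1$. By Guyon (2006, Theorem 6), for every $s>0$,

$$\|\nabla p_k\|_{L_1}\leqslant Ct_k^{-1/2},\qquad \max_{t_k\geqslant s}\|p_k-p(t_k,\cdot)\|_{C^2}\to0.\tag{2}$$

### 2.2. Notation

*Cells.* Fix a half-open cube $D$ whose interior $D^\circ$ contains $x_0$. Divide it into $K=|D|\delta^{-d}$ cells of edge $\delta$ and extend this grid to $\mathbb R^d$. The centre of a cell $A$ is $x_A$, and $\Pi x$ is the centre of the cell containing $x$.

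*Simulations.* We draw $M$ independent copies $(X_k^m,\Delta W_k^m)_k$ of the Euler scheme. Let $n_k(A)$ be the number of paths with $X_k^m\in A$. We write $\langle\cdot\rangle_{k,A}$ for the average over these paths and $\langle\cdot\rangle$ for the average over all paths. The index $m$ is omitted inside the brackets.

*Truncations.* The maps $[\cdot]_y$ and $[\cdot]_z$ truncate each coordinate at $\pm B$ and $\pm B/\sqrt h$, respectively. The vector $w_k$ is $\Delta W_k$ with each coordinate truncated at $\pm R_0\sqrt h$.

**Assumption 3.** *The cube $D$ and the level $B$ do not depend on $N$. The sequence $\rho_N$ is bounded, and $M$ and $1/\delta$ are bounded by a power of $N$. Finally, $R_0\to\infty$ and $R_0\leqslant\log N$.*

Gradients and $z$ are row vectors, and $G$ is a standard Gaussian row vector in $\mathbb R^q$. Positive constants $c,C$ do not depend on $N$ and may change from line to line.

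### 2.3. Description of the algorithm

For a function $v$ and a non-empty cell $A\subset D$, put

$$z_k[v](A)=\big[h^{-1}\langle v(X_{k+1})w_k^*\rangle_{k,A}\big]_z,$$

$$S_kv(A)=\big\langle v(X_{k+1})+hf\big(t_k,X_k,v(X_{k+1}),z_k[v](A)\big)\big\rangle_{k,A}.$$

Starting from $y_N=\phi$, define

$$y_k=[S_ky_{k+1}(A)]_y\quad\text{on }A,\tag{3}$$

and $y_k=0$ on empty cells and outside $D$. This is the algorithm of Lemor *et al.* (2006) with their basis HC.

### 2.4. Main convergence results

For $\rho>0$ and $1\leqslant i\leqslant d$, let

$$\kappa_i(x)=\rho^2\Big(\frac16-\sum_{j\geqslant1}\frac{\exp(-2\pi^2j^2a_{ii}(x)/\rho^2)}{\pi^2j^2}\Big)>0,$$

and let $\kappa_i=0$ for $\rho=0$. For $\lambda\in\,]0,\infty]$, define

$$\mathcal L^\rho u=\tfrac12\mathrm{tr}(a\nabla^2u)+\nabla u\,b+\frac1{2p}\sum_{i=1}^d\partial_i(p\,\kappa_i\,\partial_iu),$$

$$f_\lambda(t,x,y,z)=\mathbb E f\Big(t,x,y,\;z+\frac{y\,G}{\sqrt{\lambda\,p(t,x)}}\Big).$$

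In particular $f_\infty=f$. Put $\mathcal Hu=\partial_tu+\mathcal L^\rho u+f_\lambda(t,x,u,\nabla u\,\sigma)$. The limit problem is

$$\begin{cases}\mathcal Hu\geqslant0\ \text{ where }u>-B,\qquad \mathcal Hu\leqslant0\ \text{ where }u<B,&\text{in }]0,T[\,\times D^\circ,\\ u=0&\text{on }]0,T[\,\times\partial D,\\ u(T,\cdot)=\phi&\text{on }D^\circ.\end{cases}\tag{4}$$

A solution is a continuous function from $E=(]0,T]\times\bar D)\setminus(\{T\}\times\partial D)$ to $[-B,B]$ which satisfies the two inequalities in the viscosity sense, together with the boundary and terminal conditions.

**Theorem 1.** *Suppose that Assumptions 1–3 hold, that $\rho_N\to\rho\in[0,\infty[$ and that $\lambda_N\to\lambda\in\,]0,\infty]$. Then (4) has a unique solution $u^{\rho,\lambda}$, and the following hold.*

(a) *Almost surely, $y_k(x)-u^{\rho,\lambda}(t_k,x)\to0$ uniformly for $(t_k,x)$ in compact subsets of $E$.*

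(b) *The limit $Y_0^{\rho,\lambda}=\lim_{t\downarrow0}\int_Du^{\rho,\lambda}(t,x)p(t,x)\,\mathrm dx$ exists, and $y_0(x_0)\to Y_0^{\rho,\lambda}$ in $L_1$.*

**Remark 1.** For small $\rho$, $\kappa_i\approx\rho^2/6$, which is twice Sheppard's (1898) correction per step. The accompanying drift is such that $p$ solves the forward equation of $\mathcal L^\rho$ for every $\rho$, so the error is invisible in the marginal laws. Formally, (4) describes a doubly reflected BSDE whose forward process has an additional independent noise. The algorithm thus creates a martingale orthogonal to $W$, although (1) has none.

**Theorem 2.** *Suppose that Assumptions 1–3 hold and that $\lambda_N\to0$. Suppose also that $f(t,x,y,z)\geqslant c|z|-C$ for $x\in D$ and $|y|\leqslant B$. Then*

$$h\sum_{k=0}^{N-1}\mathbb E\Big\langle|y_k(X_k)|\,\big(B-y_k(X_k)\big)\Big\rangle\to0 .$$

To discuss consistency, suppose that

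$$B>B_0:=e^{C_fT}\Big(\|\phi\|_\infty+T\sup_{t,\,x\in D}|f(t,x,0,0)|\Big).$$

Comparison with functions of $t$ alone (Lemma 2 below) gives $|u^{0,\infty}|\leqslant B_0$. The obstacles are then inactive, and $u^\circ:=u^{0,\infty}$ solves the usual semilinear Cauchy–Dirichlet problem. By interior regularity (Ladyzhenskaya *et al.* 1968), it is of class $C^{1,2}$ on $[0,T[\,\times D^\circ$.

The function $u^\circ$ is the value function of (1) stopped, with value $0$, when $X$ leaves $D$. This is the correct target on a fixed domain. We extend it by $0$ outside $D$ and set

$$\mathcal E_N=h\sum_{k=0}^{N-1}\mathbb E\big\langle|y_k(X_k)-u^\circ(t_k,X_k)|^2\big\rangle .$$

**Corollary 1.** *Suppose that Assumptions 1 and 3 hold.*

(a) *We have $\mathcal E_N\to0$ for all $(f,\phi)$ satisfying Assumption 2 and $B_0<B$ if and only if $\rho_N\to0$ and $\lambda_N\to\infty$.*

(b) *Let $\rho_N\to0$, and fix one such pair with $\phi\not\equiv0$ on $D^\circ$ and with $f$ convex in $z$ and coercive as in Theorem 2. Then $\mathcal E_N\to0$ if and only if $\lambda_N\to\infty$.*

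**Corollary 2.** *Suppose that Assumptions 1 and 2 hold, that $B>B_0$ and that $\phi\not\equiv0$ on $D^\circ$. Let $f$ be convex in $z$, with $f(t,x,y,z)\geqslant c|z|-C|y|$ for $x\in D$. Then, for every $\lambda\in\,]0,\infty[$,*

$$Y_0^{0,\lambda}>u^\circ(0,x_0).$$

*If moreover $u^\circ(0,x_0)>0$, then $Y_0^{0,\lambda}\to+\infty$ as $B\to\infty$.*

**Remark 2.** Theorem 1(a) holds, with the same limit, for the modified algorithm of Gobet and Lemor (2006) and for independent samples at each date. Indeed, its proof uses only that the $M$ transitions at each date are independent with the correct law, and that their increments are independent of the starting points and of all earlier transitions. This agrees with the observation of these authors that resimulation changes very little in practice.

### 2.5. Consistency and complexity

For $\delta\approx N^{-(1+\beta)/2}$ and $M\approx N^{\alpha_M}$, with $\beta\geqslant0$, the condition in Corollary 1(a) reads

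$$\beta>0\qquad\text{and}\qquad\alpha_M>1+\frac{d(1+\beta)}2.\tag{5}$$

The sufficient exponent of Lemor *et al.* (2006) is $2+\beta+d(1+\beta)$. More generally, within Assumption 3, some choice of $\delta$ makes the algorithm consistent for all data if and only if $M/N^{1+d/2}\to\infty$.

## 3. The numerical tests revisited

The first example of Lemor *et al.* (2006) is a call spread with two interest rates in the Black–Scholes model, on the fixed domain $[40,180]$. We regard its coefficients as modified outside a large interval, so that Assumption 1 holds. The driver is

$$f=-0.2\,z-0.01\,y+0.05\,(5z-y)^+\ \geqslant\ 0.05|z|-0.06|y|.$$

It is convex in $z$, so Theorem 2, Corollary 1(b) and Corollary 2 apply. At refinement level $j$, their parameters give

$$\lambda_N=12.5\,(\sqrt2)^{(j-1)(\alpha_M-(3+\beta)/2)} .$$

They tried $\alpha_M=1,\dots,5$. Table 1 compares their reports with (5); we have run no new simulations.

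**Table 1.** Thresholds for $\alpha_M$ in dimension one

| $\beta$ | Their sufficient threshold | Exact threshold (5) | Reported behaviour |
|---|---|---|---|
| 0.2 | 3.4 | 1.6 | apparent divergence for $\alpha_M=1$, slow convergence for $\alpha_M\geqslant2$ |
| 1 | 5 | 2 | clear convergence for $\alpha_M\geqslant3$ |

In both rows, convergence is reported precisely for the values above the exact threshold. The run with $\beta=1$ and $\alpha_M=2$ is exactly critical, with $\lambda=12.5$. Its price has a limit, which is strictly larger than $u^\circ(0,x_0)$. For $\alpha_M=1$, Theorem 2 shows that the value functions degenerate, although it does not identify the limit of the price.

## 4. Proofs

We first deduce Theorem 1(a) from a consistency property, which is proved in Section 4.3. Theorem 1(b) and Theorem 2 both follow from a balance identity in Section 4.4.

### 4.1. Extra notation for the proofs

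Put $\ell=\log N$. An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(N^{-r})$ for every $r$. By Assumption 3, such bounds survive a union over all dates, paths and cells of $D$. In particular, w.o.p.,

$$\max_{k,m}|\Delta W_k^m|\leqslant\ell\sqrt h.\tag{6}$$

We use two standard facts. A variable with sub-Gaussian norm $O(\theta)$ is bounded by $\ell\theta$ w.o.p. A sum of martingale differences with conditional sub-Gaussian norms at most $\theta_j$ has norm at most $C(\sum\theta_j^2)^{1/2}$.

Let $\mathcal F_k$ be generated by the simulations up to $t_k$, and put $\Gamma_k(A)=h^{-1}\langle w_k^*\rangle_{k,A}$. The variables $w_k^m$ are centred, and $\mathbb E|w_k-\Delta W_k|^2=o(h)$. Hence, conditionally on $\mathcal F_k$,

$$\sqrt{hn_k(A)}\;\Gamma_k(A)=G+o(1)\quad\text{in }L_2,\tag{7}$$

uniformly over non-empty cells. The left-hand side also has bounded conditional sub-Gaussian norm.

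Finally, $S_k$ is monotone for large $N$. Indeed, if $v\geqslant v'$ at the points $X^m_{k+1}$ of the paths with $X_k^m\in A$, then

$$S_kv(A)-S_kv'(A)\geqslant(1-Ch-CR_0\sqrt h)\,\langle(v-v')(X_{k+1})\rangle_{k,A}\geqslant0.\tag{8}$$

### 4.2. Passage to the limit

**Proposition 1.** *Under the assumptions of Theorem 1, let $s>0$ and $\psi\in C_c^\infty(\mathbb R^{1+d})$, and put $\psi_k(x)=\psi(t_k,\Pi x)$. There are numbers $\varepsilon_N\to0$ and random functions $\chi_k$, constant on cells and with $\chi_N=0$, for which the following holds w.o.p. For all $s\leqslant t_k<T$ and all cells $A\subset D$, we have $n_k(A)\geqslant1$, $\|\chi_k\|_\infty\leqslant\varepsilon_N$ and*

$$\big|S_k(\psi_{k+1}+\chi_{k+1})(A)-(\psi_k+\chi_k)(A)-h\mathcal H\psi(t_k,x_A)\big|\leqslant h\varepsilon_N .$$

By the Borel–Cantelli lemma, this conclusion and (6) hold almost surely for large $N$, for each rational $s$ and each $\psi$ in a countable $C^2$-dense family. We work on that event.

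Let $\bar u(t,x)$ and $\underline u(t,x)$ be the upper and lower limits of $y_k(x')$ as $N\to\infty$ and $(t_k,x')\to(t,x)$. They are defined on $]0,T]\times\mathbb R^d$, take values in $[-B,B]$, and vanish outside $\bar D$ for $t<T$.

**Lemma 1.** *Let $\psi$ be smooth, and let $\bar u-\psi$ have a local maximum, equal to $0$, at $(t,x)\in\,]0,T]\times\bar D$. Suppose that $\bar u(t,x)>-B$, that $\bar u(t,x)>0$ if $x\in\partial D$, and that $\bar u(t,x)>\phi(x)$ if $t=T$. Then $\mathcal H\psi(t,x)\geqslant0$.*

**Proof.** Suppose that $\mathcal H\psi(t,x)<0$. By adding a quartic term, we may assume that the maximum is strict. Let $O$ be a small closed ball around $(t,x)$ in $]0,T]\times\mathbb R^d$, which avoids $\partial D$ if $x\in D^\circ$ and avoids time $T$ if $t<T$. Let $O'$ be the concentric ball of half the radius.

Lower $\psi$ by a small constant and approximate it by a member $\psi'$ of the countable family. We can arrange that $\psi'(t,x)<\bar u(t,x)$ and that, for some $c>0$:

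- $\mathcal H\psi'\leqslant-c$ and $\psi'\geqslant-B+c$ on $O$;
- $\psi'\geqslant\bar u+c$ on the closure of $O\setminus O'$;
- $\psi'\geqslant c$ on $O$ if $x\in\partial D$, and $\psi'\geqslant\phi+c$ on $O$ if $t=T$.

We claim that, for large $N$, $y_k(x')\leqslant(\psi'_k+\chi_k)(x')$ whenever $(t_k,x')\in O$. On $O\setminus O'$ this follows from the definition of $\bar u$ and compactness. For $k=N$ or $x'\notin D$ it follows from the third property.

For the remaining points we use backward induction. By (6), all the paths leaving the cell $A$ of $x'$ arrive in $O$. Thus (8) and Proposition 1 give

$$y_k(A)\leqslant\max\{-B,\;S_k(\psi'_{k+1}+\chi_{k+1})(A)\}\leqslant(\psi'_k+\chi_k)(A).$$

This proves the claim. It implies $\bar u(t,x)\leqslant\psi'(t,x)$, a contradiction. □

**Lemma 2.** *Let $v,v':\,]0,T]\times\bar D\to[-B,B]$ be upper and lower semicontinuous, respectively. Suppose that, in the viscosity sense in $]0,T[\,\times D^\circ$, $\mathcal Hv\geqslant0$ where $v>-B$ and $\mathcal Hv'\leqslant0$ where $v'<B$. If $v\leqslant v'$ on $]0,T[\,\times\partial D$ and on $\{T\}\times D^\circ$, then $v\leqslant v'$ on $E$.*

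**Proof.** Fix $s>0$ and work on $[s,T]\times\bar D$, where $p$ is smooth and bounded below. The matrix $a+\operatorname{diag}\kappa$ is smooth, with eigenvalues in some interval $[\nu,\nu']$. The drift of $\mathcal L^\rho$ is smooth. The function $f_\lambda$ is continuous, Lipschitz in $(y,z)$, and Lipschitz in $x$ for bounded $y$.

We first deal with the corner $\{T\}\times\partial D$. Let $\eta_F(x)$ be the signed distance to the hyperplane of a face $F$ of $D$. Put $\tau=T-t+\varepsilon$, $\gamma=1/(4\nu')$ and

$$\Xi_\varepsilon=2B\sum_Fe^{\Lambda(T-t)}(\varepsilon/\tau)^{\nu\gamma}\exp(-\gamma\eta_F^2/\tau).$$

Each summand $\Xi$ satisfies

$$\frac{\partial_t\Xi+\mathcal L^\rho\Xi+C|\nabla\Xi|+C\Xi}{\Xi}\leqslant-\Lambda-\frac{\gamma\eta_F^2}{2\tau^2}+C'\frac{|\eta_F|}\tau+C'.$$

This is negative for large $\Lambda$, independently of $\varepsilon$. Therefore $\mathcal H(v-\Xi_\varepsilon)\geqslant0$ where $v>-B$. Also $v-\Xi_\varepsilon\leqslant v'$ on the whole parabolic boundary, because $\Xi_\varepsilon\geqslant2B$ at the corner.

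After the usual exponential change of unknown, we can use the comparison proof of Crandall *et al.* (1992, Theorem 8.2). It evaluates the differential inequalities only at pairs of points where the first function exceeds the second. At such a pair $v>-B$ and $v'<B$, so both inequalities are available. Hence $v-\Xi_\varepsilon\leqslant v'$. Let $\varepsilon\to0$ and then $s\to0$. □

**Proof of Theorem 1(a).** Lemma 1 shows that $\bar u$ satisfies the first inequality in (4). We check the terminal and boundary conditions.

Suppose that $\bar u(T,x)>\phi(x)$ for some $x\in D^\circ$. Maximize

$$\bar u(t',x')-|x'-x|^2/\varepsilon-(T-t')/\varepsilon^2$$

over $[T/2,T]\times\bar D$. The maximum points tend to $(T,x)$ as $\varepsilon\to0$, and at these points $\bar u\geqslant\bar u(T,x)$. Lemma 1 therefore applies for small $\varepsilon$. But the test function satisfies $\mathcal H\psi\leqslant-\varepsilon^{-2}+C/\varepsilon<0$, a contradiction.

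Next suppose that $\bar u(t,x)>0$, with $t<T$ and $x$ on a face $F$. Choose the sign of $\eta_F$ so that it is non-negative on $D$, and maximize

$$\bar u(t',x')-\frac{|t'-t|^2+|x'-x|^2}\varepsilon-3B\big(1-e^{-\Lambda\eta_F(x')}\big)$$

over $[t/2,T]\times\bar D$. At a maximum point, $\bar u>0$ and the total penalty is at most $B$. Thus $e^{-\Lambda\eta_F}\geqslant2/3$ there, and $t/2<t'<T$ for small $\varepsilon$. Since $\bar u=0$ outside $\bar D$, the point is a local maximum in $\mathbb R^{1+d}$. However,
$$\mathcal H\psi\leqslant C/\varepsilon+C\Lambda-\nu B\Lambda^2<0$$
for large $\Lambda$, which contradicts Lemma 1.

The symmetric statements hold for $\underline u$: replace $(y_k,\phi,f)$ by $(-y_k,-\phi,-f(t,x,-y,-z))$. Lemma 2 now gives $\bar u=\underline u$ on $E$. This function solves (4), and the equality of the two limits gives locally uniform convergence. Uniqueness follows from Lemma 2, after extending two solutions to the corner by $B$ and $-B$. In particular, the limit is deterministic. □

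### 4.3. Averaging of the sampling noise

In this section, all estimates are uniform over $s\leqslant t_k<T$ and $A\subset D$. Smooth functions without arguments are evaluated at $(t_k,x_A)$. We write $\mathbb E_A$ for expectation given $X_k\in A$.

**Lemma 3.** *The jump $J=\Pi X_{k+1}-\Pi X_k$ satisfies*

$$\mathbb E_AJ_i=h\Big(b_i+\frac{\partial_i(p\kappa_i)}{2p}\Big)+o(h),$$

$$\mathbb E_AJJ^*=h(a+\operatorname{diag}\kappa)+o(h),\qquad \mathbb E_AJw_k^*=h\sigma+o(h).$$

**Proof.** Write $X_k=x_A+\delta U$, and let $\mathrm{rd}$ denote coordinatewise rounding to the nearest integer. Then

$$J=\delta\,\mathrm{rd}\big(U+(X_{k+1}-X_k)/\delta\big).$$

*Second moments.* By (2), $U$ has density $1+O(\delta)$ on the centred unit cube. Since $|J|\leqslant C(\sqrt h+|\Delta W_k|)$, we may take $U$ uniform, at a cost $O(\delta h)$.

Put $\Sigma=\sigma(x_A)\Delta W_k/\delta$ and $J'=\delta\,\mathrm{rd}(U+\Sigma)$. The arguments of the two roundings differ by at most $\eta=C(h/\delta+|\Delta W_k|)$. Given $\Delta W_k$, the non-negative integer $\mathrm{rd}(U_i+\Sigma_i+\eta)-\mathrm{rd}(U_i+\Sigma_i-\eta)$ has mean $2\eta$ and is at most $2\eta+1$. Hence
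$$\mathbb E|J-J'|^2\leqslant C\delta^2\,\mathbb E(\eta+\eta^2)=o(h).$$

Given $\Delta W_k$, the coordinates $J'_i$ are independent, with means $\delta\Sigma_i$ and variances $\delta^2\{\Sigma_i\}(1-\{\Sigma_i\})$, where $\{\cdot\}$ is the fractional part. The last two formulae follow from

$$\{r\}(1-\{r\})=\frac16-\sum_{j\geqslant1}\frac{\cos2\pi jr}{\pi^2j^2},$$

since $\Sigma_i$ is centred Gaussian with variance $a_{ii}/\rho_N^2$.

*First moment.* Put $\theta_j(x)=\exp(-2\pi^2j^2a_{ii}(x)/\rho_N^2)$. We have the Fourier expansion $\mathrm{rd}(r)-r=\sum_{j\geqslant1}(-1)^j\sin(2\pi jr)/(\pi j)$. For $x=x_A+\delta u$, it gives

$$\mathbb E[J_i\mid X_k=x]=\delta u_i+hb_i(x)+\delta\sum_{j\geqslant1}\frac{(-1)^j}{\pi j}\,\theta_j(x)\sin2\pi j\Big(u_i+\frac{hb_i(x)}\delta\Big).$$

We integrate against the density of $U$, which is proportional to $p_k(x_A+\delta u)$. The first two terms contribute $\delta^2\partial_ip_k/(12p_k)+hb_i+o(h)$.

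For the series, let $\Theta_j=p_k\theta_j\exp(2\pi\mathrm ijhb_i/\delta)$. Since $h/\delta=\sqrt h/\rho_N$ and $\rho_N$ is bounded,

$$\|\Theta_j\|_{C^2}+h^{-1/2}\|\Theta_j-p_k\theta_j\|_{C^2}\leqslant Ce^{-cj^2}.$$

Taylor's formula on the centred unit cube then yields

$$\operatorname{Im}\int\Theta_j(x_A+\delta u)e^{2\pi\mathrm iju_i}\,\mathrm du=\delta\,\frac{(-1)^{j+1}}{2\pi j}\,\partial_i(p_k\theta_j)+O\big(\delta\sqrt h\,e^{-cj^2}\big).$$

Summing the contributions, we obtain

$$\mathbb E_AJ_i=hb_i+\frac{\delta^2}{2p_k}\,\partial_i\Big[p_k\Big(\frac16-\sum_{j\geqslant1}\frac{\theta_j}{\pi^2j^2}\Big)\Big]+o(h).$$

We conclude by (2), because $\kappa_i$ depends continuously on $\rho\geqslant0$ in $C^1$. □

We now isolate the fluctuations. The count $n_k(A)$ is binomial with mean $\lambda_Nh^{-1}(p+o(1))$. By Chernoff's bound, w.o.p.,

$$n_k(A)\geqslant c/h,\qquad(hn_k(A))^{-1/2}=(\lambda p)^{-1/2}+o(1).\tag{9}$$

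Put $\Psi_k=\psi_{k+1}(X_{k+1})-\psi_k(X_k)$ and $e_k(x)=\mathbb E[\Psi_k\mid X_k=x]$. Then
$$|\Psi_k|\leqslant C(\sqrt h+|\Delta W_k|),\qquad |e_k|\leqslant C(\delta+h).$$
The second bound follows by removing $\Pi$, at a cost $O(\delta)$. Define

$$\begin{aligned}F_k(A)&=f\big(t_k,x_A,\psi,\nabla\psi\,\sigma+\psi\,\Gamma_k(A)\big),\\ \xi_k(A)&=h^{-1}\langle\Psi_k-e_k(X_k)\rangle_{k,A}+F_k(A)-\mathbb E[F_k(A)\mid\mathcal F_k],\\ \zeta_k(A)&=h^{-1}\big(\langle e_k(X_k)\rangle_{k,A}-\mathbb E_A\Psi_k\big).\end{aligned}$$

We set $\xi_k(A)=\zeta_k(A)=0$ if $n_k(A)<c/h$, if $A\not\subset D$ or if $k\geqslant N$, and we put $r_k=\xi_k+\zeta_k$. Two properties will be used.

(P1) Given $\mathcal F_k$, the variable $\xi_k(A)$ is centred, with sub-Gaussian norm at most $C$.

(P2) Given the cells $(\Pi X_k^m)_m$, the variables $\zeta_k(A)$ are independent and centred, with sub-Gaussian norms at most $C(\delta+h)/(h\sqrt{n_k(A)})\leqslant C(\rho_N+\sqrt h)$.

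In particular, $\|r_k\|_\infty\leqslant C\ell$ w.o.p.

For cells $A,A'\subset D$, let $P_k(A,A')=\langle\mathbf 1_{A'}(X_{k+1})\rangle_{k,A}$, with a zero row if $A$ is empty. Put $\pi_{k,j}=P_k\cdots P_{j-1}$ and $\pi_{k,k}=\mathrm{Id}$. These matrices are substochastic, and $\pi_{k,j}$ is $\mathcal F_j$-measurable. Terms containing $r_j$ with $j\geqslant N$ are understood to vanish.

**Lemma 4.** *Let $L=\lceil\ell^8\rceil$. Then, w.o.p.,*

$$\Big\|\frac1L\sum_{j=1}^L\pi_{k,k+j}\,r_{k+j}\Big\|_\infty\leqslant\frac C\ell .$$

**Proof.** By (P1), the terms $\pi_{k,k+j}\xi_{k+j}(A)$ are martingale differences with bounded conditional sub-Gaussian norms. Their average is at most $\ell/\sqrt L$ w.o.p.

If $\rho_N\leqslant\ell^{-2}$, then (P2) gives $\|\zeta_j\|_\infty\leqslant C/\ell$ w.o.p., and we are done. Suppose that $\rho_N>\ell^{-2}$. The weights $\pi_{k,j}$ are correlated with $\zeta_j$, so we replace them by deterministic ones. For fixed $A$, define

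$$Q(A',A'')=\mathbb P\big(x_{A'}+\delta U+\sigma(x_A)W_h\in A''\big),\qquad A',A''\subset D,$$

where $U$ is uniform on the centred unit cube and independent of $W$.

Under (6), each row of $P_j$ is supported by a fixed set of at most $C\ell^{3d}$ neighbouring cells. By Hoeffding's inequality and (9), each entry is w.o.p. within $C\ell\sqrt h$ of the corresponding probability $\mathbb P(X_{j+1}\in A''\mid X_j\in A')$. The true probability of leaving that set of cells is $O(N^{-r})$ for every $r$.

The row of true probabilities is within $C(\sqrt h+|x_{A'}-x_A|)$ of $Q(A',\cdot)$ in total variation. Indeed, the starting density is $1+O(\delta)$ times the uniform one. The rescaled increment has law $\mathcal N(\sqrt h\,b(x),a(x))$, which is within $C(\sqrt h+|x-x_A|)$ of $\mathcal N(0,a(x_A))$.

The cells reached from $A$ by the empirical matrices in $L$ steps lie within distance $CL\ell\sqrt h$ of $A$. On these cells, the rows of $P_j$ and $Q$ therefore differ by at most $h^{1/3}$ in total variation, for large $N$. Telescoping gives, w.o.p.,

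$$\|\pi_{k,k+j}(A,\cdot)-Q^j(A,\cdot)\|_1\leqslant jh^{1/3},\qquad j\leqslant L,\quad k+j<N.$$

The error caused by the replacement is thus at most $C\ell Lh^{1/3}$.

The matrix $Q$ is the restriction to $D$ of a lattice random walk. The first coordinate of its step is symmetric, and it is non-zero with probability at least $c$ because $\rho_N$ is bounded. Its atoms are therefore bounded away from $1$. By the Kolmogorov–Rogozin inequality (Rogozin 1961), the atoms of a sum of $j$ such steps are at most $Cj^{-1/2}$. Hence
$$\sum_{A'}Q^j(A,A')^2\leqslant Cj^{-1/2}.$$
By (P2), $|Q^j\zeta_{k+j}(A)|\leqslant\ell j^{-1/4}$ w.o.p. The average of these bounds over $j\leqslant L$ is at most $C/\ell$. □

**Proof of Proposition 1.** Define

$$\chi_k=h\sum_{j=0}^{L-1}\Big(1-\frac jL\Big)\pi_{k,k+j}\,r_{k+j}$$

on $D$, and $\chi_k=0$ elsewhere. Then, w.o.p., $\|\chi_k\|_\infty\leqslant ChL\ell$, and Lemma 4 gives

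$$\chi_k-P_k\chi_{k+1}=hr_k-\frac hL\sum_{j=1}^L\pi_{k,k+j}r_{k+j}=hr_k+o(h).\tag{10}$$

Before truncation, $z_k[\psi_{k+1}+\chi_{k+1}](A)$ equals

$$\psi\,\Gamma_k(A)+h^{-1}\langle\Psi_kw_k^*\rangle_{k,A}+h^{-1}\langle\chi_{k+1}(X_{k+1})w_k^*\rangle_{k,A}.$$

The last term is $O(L\ell^2\sqrt h)$. Given the cells at date $k$, the middle term is an average of at least $c/h$ independent variables with bounded sub-exponential norms. By Lemma 3 and Bernstein's inequality, it equals $\nabla\psi\,\sigma+o(1)$ w.o.p. Since $|\Gamma_k|\leqslant\ell$ w.o.p., the truncation is inactive.

The driver term in $S_k$ is consequently $hF_k(A)+o(h)$. By (7) and (9),

$$\mathbb E[F_k(A)\mid\mathcal F_k]=f_\lambda(t_k,x_A,\psi,\nabla\psi\,\sigma)+o(1).$$

Lemma 3 and Taylor's formula give $\mathbb E_A\Psi_k=h(\partial_t\psi+\mathcal L^\rho\psi)+o(h)$. Altogether,

$$S_k(\psi_{k+1}+\chi_{k+1})(A)=\psi_k(A)+h\mathcal H\psi+hr_k(A)+P_k\chi_{k+1}(A)+o(h),$$

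and (10) completes the proof. □

### 4.4. Other estimates

Near $t=0$, or when $\lambda_N\to0$, the cells may be sparsely occupied and (9) fails. We use instead the fact that $y_{k+1}$ depends only on the future of the paths. The next lemma is a discrete form of the time reversal of diffusions (Haussmann and Pardoux 1986).

Fix $\omega=\vartheta^2$, where $\vartheta\in C_c^\infty(D^\circ)$ and $0\leqslant\vartheta\leqslant1$. For a smooth function $g$ on $[-B,B]$, put

$$\hat Y_k=y_k(X_k),\qquad I_k=\langle\omega(X_k)g(\hat Y_k)\rangle,\qquad \mathcal R_k=\big\langle(\omega(X_{k+1})-\omega(X_k))\,g(\hat Y_{k+1})\big\rangle .$$

**Lemma 5.** *For $1\leqslant k_0\leqslant N$, we have $\mathbb E|\sum_{k<k_0}\mathcal R_k|\leqslant C\sqrt{t_{k_0}}$.*

**Proof.** Let $\mathcal B_k$ be generated by $(X_j^m,\Delta W_j^m)$ for $j\geqslant k$ and all $m$. The variables $\mathcal R_k-\mathbb E[\mathcal R_k\mid\mathcal B_{k+1}]$ are orthogonal, with second moments at most $Ch$. Their sum obeys the required bound.

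The function $y_{k+1}$ is $\mathcal B_{k+1}$-measurable. By the Markov property,

$$\mathbb E\big|\mathbb E[\mathcal R_k\mid\mathcal B_{k+1}]\big|\leqslant C\sup_v\mathbb E\big[(\omega(X_{k+1})-\omega(X_k))\,v(X_{k+1})\big],$$

where $v$ ranges over smooth compactly supported functions with $|v|\leqslant1$. For $k=0$ this is $O(\sqrt h)$. It suffices to bound it by $Ch/\sqrt{t_k}$ for $k\geqslant1$.

By Taylor's formula and Gaussian integration by parts, the expectation equals

$$h\,\mathbb E\big[\nabla v(X_{k+1})\,(a\nabla\omega^*)(X_k)\big]+O(h).$$

Let $X'=x+hb(x)+\sigma(x)\Delta W_k$ and $\hat v(x)=\mathbb Ev(X')$. Then

$$\partial_l\hat v(x)=\mathbb E\,\partial_lv(X')+\mathbb E\big[\nabla v(X')(h\partial_lb+\partial_l\sigma\,\Delta W_k)\big].$$

The vector $\nabla v(X')$ is the gradient of $v(X')$ with respect to $\Delta W_k$, multiplied by $\sigma^*a^{-1}$. A second Gaussian integration by parts therefore bounds the last expectation by a constant. We are left with

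$$h\int\nabla\hat v\;a\nabla\omega^*\,p_k\,\mathrm dx+O(h)=-h\int\hat v\,\operatorname{div}(p_k\,a\nabla\omega^*)\,\mathrm dx+O(h),$$

and (2) gives the bound. □

To each path, at date $k$, we attach the following quantities of its cell $A$: the vector $\Gamma_k=\Gamma_k(A)$, and

$$\bar\omega_k=\langle\omega(X_k)\rangle_{k,A},\qquad\mu_k=\langle\hat Y_{k+1}\rangle_{k,A},$$

$$V_k=\langle(\hat Y_{k+1}-\mu_k)^2\rangle_{k,A},\qquad\varsigma_k^2=h^{-1}\langle|w_k|^2\rangle_{k,A}.$$

Note that $\mathbb E\langle\varsigma_k^2\rangle\leqslant q$. By the Cauchy–Schwarz inequality,

$$\big|h^{-1}\langle\hat Y_{k+1}w_k^*\rangle_{k,A}-\mu_k\Gamma_k\big|\leqslant\varsigma_k\sqrt{V_k/h}.\tag{11}$$

Since $\omega=\vartheta^2$, the empirical variance of $\omega(X_k)$ in a cell is at most $C\delta^2\bar\omega_k\leqslant Ch\bar\omega_k$. Its covariance with $g(\hat Y_{k+1})$ is thus $O(\sqrt{h\bar\omega_kV_k})$. We obtain the balance identity

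$$I_k-I_{k+1}=\Big\langle\bar\omega_k\big(g(\hat Y_k)-\langle g(\hat Y_{k+1})\rangle_{k,A}\big)\Big\rangle-\mathcal R_k+O\Big(\big\langle\sqrt{h\bar\omega_kV_k}\big\rangle\Big).\tag{12}$$

Take $g(y)=-e^{-y}$. Strong concavity gives $g(\mu_k)-\langle g(\hat Y_{k+1})\rangle_{k,A}\geqslant cV_k$. Sum (12) over $k$, and use Lemma 5 and Young's inequality. This yields

$$\sum_{k<N}\mathbb E\Big\langle\bar\omega_k\big(g(\hat Y_k)-g(\mu_k)+cV_k\big)\Big\rangle\leqslant C.\tag{13}$$

**Proof of Theorem 1(b).** By (3) and (11), on $D$,

$$|\hat Y_k-\mu_k|\leqslant C\big(h+h|\Gamma_k|+\varsigma_k\sqrt{hV_k}\big).\tag{14}$$

Moreover,
$$\mathbb E\langle\mathbf 1_D(X_k)|\Gamma_k|^2\rangle\leqslant qK/(Mh)=q|D|/\lambda_N\leqslant C.$$
Inserting (14) into (13) and using Young's inequality, we get $\sum_k\mathbb E\langle\bar\omega_kV_k\rangle\leqslant C$.

Now apply (12) with $g(y)=y$, choosing $\omega=1$ near $x_0$. Then $I_0=y_0(x_0)$. Lemma 5, (14) and the Cauchy–Schwarz inequality give

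$$\mathbb E|y_0(x_0)-I_{k_0}|\leqslant C\sqrt{t_{k_0}} .$$

Fix $t\in\,]0,T[$ and let $k_0=\lceil t/h\rceil$. By part (a) and the law of large numbers, $I_{k_0}$ converges in $L_1$ to $m(t)=\int\omega(x)u^{\rho,\lambda}(t,x)p(t,x)\,\mathrm dx$. Hence

$$\limsup_N\mathbb E|y_0(x_0)-m(t)|\leqslant C\sqrt t .$$

It follows that $m(t)$ has a limit as $t\downarrow0$, and that $y_0(x_0)$ converges to it in $L_1$. Since $p(t,\cdot)$ concentrates at $x_0$, we may replace $\omega$ by $\mathbf 1_D$ in this limit. □

**Proof of Theorem 2.** Put $\Phi(y)=|y|(B-y)$ and $\gamma_k=\min(|\Gamma_k|,h^{-1/2})$. By (11) and $|\mu_k|\leqslant B$,

$$|z_k[y_{k+1}]|\geqslant|\mu_k|\gamma_k-\varsigma_k\sqrt{V_k/h}.$$

For $0\leqslant\alpha\leqslant2B$ and $|\mu|\leqslant B$, we have $[\mu+\alpha]_y-\mu\geqslant\alpha(B-\mu)/(2B)$. The coercivity of $f$ therefore gives, on $D$ and for large $N$,

$$\hat Y_k-\mu_k\geqslant ch\gamma_k\Phi(\mu_k)-C\big(h+\varsigma_k\sqrt{hV_k}\big).$$

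The derivative of $g(y)=-e^{-y}$ lies between two positive constants on $[-B,B]$. Thus (13) and Young's inequality imply
$$h\sum_k\mathbb E\langle\bar\omega_k\gamma_k\Phi(\mu_k)\rangle\leqslant C.$$
For every fixed $\Lambda$ and all large $N$, we deduce that

$$h\sum_k\mathbb E\langle\bar\omega_k\Phi(\mu_k)\rangle\leqslant\frac C\Lambda+Ch\sum_k\mathbb E\langle\mathbf 1_{|\Gamma_k|\leqslant\Lambda}\rangle.\tag{15}$$

Let $A$ be the cell of the first path at date $k$. For $t_k\geqslant s>0$,

$$\mathbb E[hn_k(A)]\leqslant h+\lambda_N\|p_k\|_\infty\to0.$$

By (7), $|\Gamma_k(A)|\to\infty$ in probability, uniformly over these dates. The last term in (15) therefore tends to zero. Since $\Lambda$ is arbitrary, so does the left-hand side.

On $D$ we have $|\hat Y_k-\mu_k|\leqslant C\sqrt h$, because of the truncation of $z$. Hence
$$h\sum_k\mathbb E\langle\omega(X_k)\Phi(\hat Y_k)\rangle\to0.$$
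Finally, let $\omega$ increase to $\mathbf 1_{D^\circ}$, and recall that $\hat Y_k=0$ outside $D$. □

### 4.5. Proofs of the corollaries

**Proof of Corollary 1.** The theorems hold along subsequences, so we may assume that $(\rho_N,\lambda_N)\to(\rho,\lambda)$. If $\lambda>0$, Theorem 1 and bounded convergence give

$$\mathcal E_N\to\int_0^T\!\!\int_D|u^{\rho,\lambda}-u^\circ|^2\,p\,\mathrm dx\,\mathrm dt.$$

This proves sufficiency. For necessity, suppose that $\mathcal E_N\to0$ and that $\phi\not\equiv0$ on $D^\circ$. Then $u^\circ\not\equiv0$. We rule out three cases.

*Case $\lambda=0$.* For a coercive driver, Theorem 2 forces $u^\circ\in\{0,B\}$ almost everywhere. This is impossible, since $|u^\circ|<B$.

*Case $\rho=0$ and $0<\lambda<\infty$.* Let $f$ be convex and coercive in $z$. We have $u^{0,\lambda}=u^\circ$, so this function is a classical solution of both equations. Hence $f_\lambda=f$ along $(u^\circ,\nabla u^\circ\sigma)$. But $f$ is not affine in $z$, so Jensen's inequality is strict wherever $u^\circ\neq0$. This is a contradiction.

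*Case $\rho>0$ and $\lambda>0$.* Take $f=0$. Subtracting the two equations gives $\sum_i\partial_i(p\kappa_i\partial_iu^\circ)=0$ in $D^\circ$, for each $t\in\,]0,T[$. The boundary values are zero, so the elliptic maximum principle gives $u^\circ\equiv0$, a contradiction.

The first two cases prove (b). All three together prove (a). □

**Proof of Corollary 2.** Since $f_\lambda\geqslant f$, Lemma 2 gives $u^{0,\lambda}\geqslant u^\circ$. By the second case above, the two functions differ at some time $t_1\in\,]0,T[$. Choose a small non-zero $\theta\in C_c^\infty(D^\circ)$ with $0\leqslant\theta\leqslant(u^{0,\lambda}-u^\circ)(t_1,\cdot)$.

Let $\tilde u$ solve the equation of $u^\circ$ on $[0,t_1]$, with terminal value $u^\circ(t_1,\cdot)+\theta$. For small $\theta$ we have $|\tilde u|<B$, and Lemma 2 gives $u^{0,\lambda}\geqslant\tilde u$. The difference $\tilde u-u^\circ$ solves a linear parabolic equation with bounded coefficients. By the strong maximum principle,

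$$Y_0^{0,\lambda}\geqslant\tilde u(0,x_0)>u^\circ(0,x_0).$$

Now suppose that $u^\circ(0,x_0)>0$. Choose a new $t_1>0$, a cube $D'\subset D^\circ$ centred at $x_0$ and $c_0>0$ such that $u^\circ\geqslant c_0$ on $[0,t_1]\times\bar D'$. Take a non-zero $\theta\in C_c^\infty(D')$ with $0\leqslant\theta\leqslant c_0$. By the symmetry of $G$, for $y\geqslant0$,

$$f_\lambda(t,x,y,z)\geqslant\Big(\frac{c\,\mathbb E|G|}{\sqrt{\lambda p(t,x)}}-C\Big)\,y .$$

Let $\mathcal V\geqslant-C$ be any smooth bounded function below the coefficient in parentheses, and put

$$v(t,x)=\mathbb E^{t,x}\Big[e^{\int_t^{t_1}\mathcal V(r,X_r)\,\mathrm dr}\,\theta(X_{t_1});\ X_r\in D'\text{ for }t\leqslant r\leqslant t_1\Big].$$

Then $v\geqslant0$, $\mathcal Hv\geqslant0$, and $v$ does not depend on $B$. Once $B\geqslant\sup v$, Lemma 2 on $]0,t_1]\times\bar D'$ gives $Y_0^{0,\lambda}\geqslant v(0,x_0)$.

Fix a closed ball $O$ in the interior of $D'$ which does not contain $x_0$. By the Gaussian upper bound on $p$, for small $s$ we can choose $\mathcal V\geqslant e^{c/s}$ on $[s,2s]\times O$. Consider the event that $X$ stays in $D'$ up to $t_1$, lies in $O$ during $[s,2s]$, and ends where $\theta\geqslant\|\theta\|_\infty/2$. By the interior Gaussian lower bound for the killed diffusion (Aronson 1968), it has probability at least $e^{-C/s}$. Therefore

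$$\liminf_{B\to\infty}Y_0^{0,\lambda}\geqslant c\exp\big(se^{c/s}-C/s\big).$$

The right-hand side tends to infinity as $s\to0$. □

## 5. Conclusion

For smooth elliptic diffusions, hypercubes on a fixed domain and $\delta=O(\sqrt h)$, the regression algorithm has a two-parameter family of limit equations, and the intended equation is the single member $(\rho,\lambda)=(0,\infty)$. At the other members the output still converges to a deterministic value, so the stabilization of a computed price under refinement does not show that the price is correct.

We have not treated jumps, growing domains, the regime $\delta\gg\sqrt h$, or the limit of $y_0(x_0)$ when $\lambda_N\to0$. Local polynomial bases would require a different argument, since the scheme is then no longer monotone.

## References

Alanko, S. and Avellaneda, M. (2013) Reducing variance in the numerical solution of BSDEs. *C. R. Math. Acad. Sci. Paris*, **351**, 135–138.

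Aronson, D.G. (1968) Non-negative solutions of linear parabolic equations. *Ann. Scuola Norm. Sup. Pisa*, **22**, 607–694.

Barles, G. and Souganidis, P.E. (1991) Convergence of approximation schemes for fully nonlinear second order equations. *Asymptotic Anal.*, **4**, 271–283.

Bender, C. and Meyer, S. (2023) A segment-wise dynamic programming algorithm for BSDEs. arXiv:2307.06890.

Bréhier, C.-E. and Faou, E. (2013) Analysis of the Monte-Carlo error in a hybrid semi-Lagrangian scheme. arXiv:1303.3717.

Crandall, M.G., Ishii, H. and Lions, P.-L. (1992) User's guide to viscosity solutions of second order partial differential equations. *Bull. Amer. Math. Soc.*, **27**, 1–67.

Debrabant, K. and Jakobsen, E.R. (2013) Semi-Lagrangian schemes for linear and fully non-linear diffusion equations. *Math. Comp.*, **82**, 1433–1462.

Evans, L.C. (1989) The perturbed test function method for viscosity solutions of nonlinear PDE. *Proc. Roy. Soc. Edinburgh Sect. A*, **111**, 359–375.

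Fahim, A., Touzi, N. and Warin, X. (2011) A probabilistic numerical method for fully nonlinear parabolic PDEs. *Ann. Appl. Probab.*, **21**, 1322–1364.

Glasserman, P. and Yu, B. (2004) Number of paths versus number of basis functions in American option pricing. *Ann. Appl. Probab.*, **14**, 2090–2119.

Gobet, E. and Lemor, J.-P. (2006) Numerical simulation of BSDEs using empirical regression methods: theory and practice. arXiv:0806.4447.

Gobet, E. and Turkedjiev, P. (2016) Linear regression MDP scheme for discrete backward stochastic differential equations under general conditions. *Math. Comp.*, **85**, 1359–1391.

Guyon, J. (2006) Euler scheme and tempered distributions. *Stochastic Process. Appl.*, **116**, 877–904. Theorem numbering as in arXiv:0707.1243.

Haussmann, U.G. and Pardoux, E. (1986) Time reversal of diffusions. *Ann. Probab.*, **14**, 1188–1205.

Ladyzhenskaya, O.A., Solonnikov, V.A. and Ural'ceva, N.N. (1968) *Linear and Quasi-linear Equations of Parabolic Type*. Providence, RI: American Mathematical Society.

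Lemor, J.-P., Gobet, E. and Warin, X. (2006) Rate of convergence of an empirical regression method for solving generalized backward stochastic differential equations. *Bernoulli*, **12**, 889–916.

Rogozin, B.A. (1961) An estimate for concentration functions. *Theory Probab. Appl.*, **6**, 94–97.

Sheppard, W.F. (1898) On the calculation of the most probable values of frequency-constants, for data arranged according to equidistant divisions of a scale. *Proc. London Math. Soc.*, **29**, 353–380.
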